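# Risk-sensitive Learning beyond Uniform Convergence: Which Risks Can Be Learned, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for risk-sensitive learning rest on uniform convergence, and they treat risk-averse and risk-seeking objectives alike. We show that learnability itself is far from symmetric. Our first result determines exactly when learnability under one risk measure implies learnability under another, for all bounded hypothesis spaces. In particular, expected-loss learnability implies learnability of a risk measure if and only if the measure is concave. The implication thus holds for every inverted optimized certainty equivalent (OCE), and fails for every OCE other than the expected loss. Our second result gives the price of risk-seeking. If the expected loss can be learned from $D\varepsilon^{-p}$ samples, with $p\ge2$, then the worst-case sample complexity is $\tilde\Theta(D\varepsilon^{-p})$ for the inverted entropic risk and mean-variance, $\tilde\Theta(D\varepsilon^{-p-1})$ when a fixed fraction of the largest losses is down-weighted, and $\Theta(D\varepsilon^{-p-2})$ when that fraction is discarded. The lower bounds already hold for convex Lipschitz losses.

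## 1 Introduction

A learner has to decide how the losses of individual samples are aggregated. *Risk-averse* objectives, such as the conditional value-at-risk (CVaR), emphasize large losses and are motivated by safety and fairness [25]. *Risk-seeking* objectives emphasize small losses. They underlie self-paced learning [13] and the practice of discarding high-loss samples under label noise [8].

Lee, Park and Shin [14] brought both kinds into one framework, using optimized certainty equivalents (OCEs [3]) and their inverted versions. They bounded the excess risk of the empirical minimizer by the Rademacher average of the hypothesis space, with the same bound for both kinds. Uniform convergence has since been established for much wider families of risks [15].

Uniform convergence, however, is not necessary for learning. In the general setting adopted by [14], many problems can be learned without it; dimension-free stochastic convex optimization is the standard example [21, 6]. The basic question of the subject is therefore left open: *if a problem can be learned on average, can it be learned in a risk-sensitive manner, and how many more samples does that take?*

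We answer this question with no structural assumption on the hypothesis space.

- Theorem 5 characterizes the pairs of risk measures $\rho,\rho'$ for which every $\rho$-learnable space is $\rho'$-learnable. The criterion is a finite-dimensional comparison of risk aversion. It places the OCEs strictly above the expected loss and the inverted OCEs strictly below it. It also orders the entropic risks, and the CVaRs, strictly by their parameters.
- Theorem 9 gives the worst-case sample complexity of each kind of risk used as an example in [14], in terms of that of the expected loss (Table 1). The main tool is Lemma 7: for a wide range of inverted OCEs, the *near-minimizers* in a learnable space have small metric entropy, even when the space itself has infinite entropy.

Proofs appear in Appendix A. Appendix B discusses earlier work and the ideas taken from it.

**Table 1.** Worst-case sample complexity over all spaces of $[0,1]$-valued losses whose expected loss can be learned from $D\varepsilon^{-p}$ samples. Tildes hide powers of $\log(1/\varepsilon)$.

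| Objective | Sample complexity |
|---|---|
| Entropic risk, mean-variance, CVaR | $\infty$ |
| Inverted entropic risk, inverted mean-variance | $\tilde\Theta(D\varepsilon^{-p})$ |
| Softly trimmed loss | $\tilde\Theta(D\varepsilon^{-p-1})$ |
| Inverted CVaR (trimmed loss) | $\Theta(D\varepsilon^{-p-2})$ |

**Notations.** We write $Pf=\mathbb E_P[f(Z)]$, and $P_n$ for the empirical distribution of $n$ independent samples. The norms of $L_2(P)$ and $L_1(P)$ are $\|\cdot\|$ and $\|\cdot\|_1$. We set $[t]_\pm=\max\{0,\pm t\}$ and $[k]=\{1,\dots,k\}$, and view vectors in $\mathbb R^k$ as functions on $[k]$. The law of $f(Z)$ under $P$ is $f_{\sharp P}$, and $d_{\rm K}$ is the supremum distance between distribution functions.

## 2 Risk measures and learnability

A *hypothesis space* $\mathcal F$ is a nonempty set of loss functions $f:\mathcal Z\to[0,M]$, for some $M<\infty$. A *learner* is a possibly randomized map from samples to $\mathcal F$. We make the customary measurability assumptions. All of our counterexamples have countable $\mathcal Z$.

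### 2.1 Regular risk measures

**Definition 1 (Regular risk measure).** A real functional $\rho(f;P)$, defined for bounded $f$ and depending only on $f_{\sharp P}$, is *regular* if it is

- monotone: $f\le g$ implies $\rho(f;P)\le\rho(g;P)$;
- shift-additive: $\rho(f+c;P)=\rho(f;P)+c$;
- Lipschitz: for each $M$ there is $L_M$ with $|\rho(f;P)-\rho(g;Q)|\le L_M\,d_{\rm K}(f_{\sharp P},g_{\sharp Q})$ whenever $|f|,|g|\le M$.

The expected loss $R(f;P)=Pf$ is regular. A *disutility* is a nondecreasing convex $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $1\in\partial\phi(0)$. It defines an OCE and an inverted OCE:
$$
\mathsf{oce}(f;P)=\inf_{\lambda}\{\lambda+P\phi(f-\lambda)\},\qquad
\overline{\mathsf{oce}}(f;P)=\sup_{\lambda}\{\lambda-P\phi(\lambda-f)\}. \tag{1}
$$
Both optima are attained in any compact interval containing the range of $f$, and $\overline{\mathsf{oce}}\le R\le\mathsf{oce}$ [14]. Integration by parts then shows that both measures are regular. The first is convex in $f$ and the second is concave. We use the following examples.

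- *Entropic risk*, $\mathsf{ent}_\gamma(f;P)=\gamma^{-1}\log Pe^{\gamma f}$, with $\mathsf{ent}_0=R$. For $\gamma>0$, the disutility $(e^{\gamma t}-1)/\gamma$ has OCE $\mathsf{ent}_\gamma$ and inverted OCE $\mathsf{ent}_{-\gamma}$.
- *Mean-variance*, with $\phi(t)=t+ct^2$, $c>0$, continued as a constant to the left of $-1/(2c)$.
- $\mathsf{CVaR}_\alpha$, with $\phi(t)=[t]_+/\alpha$ and $0<\alpha<1$. Its inversion is the *trimmed loss*, the average of the smallest $\alpha$-fraction of losses.
- The *softly trimmed loss*, which is the inverted OCE of $\phi(t)=\gamma_1[t]_+-\gamma_2[t]_-$ with $0<\gamma_2<1<\gamma_1$. It gives weight $\gamma_1$ to small losses and $\gamma_2$ to large ones.

**Definition 2 (Learnability).** The sample complexity $m_\rho(\mathcal F,\varepsilon)$ is the least $m\ge0$ for which some learner $A$ satisfies
$$
\mathbb E\,\rho(A(Z^m);P)\le\inf_{f\in\mathcal F}\rho(f;P)+\varepsilon\qquad\text{for every }P .
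$$
We call $\mathcal F$ *$\rho$-learnable* if $m_\rho(\mathcal F,\varepsilon)<\infty$ for every $\varepsilon>0$.

### 2.2 Comparing risk aversion

**Definition 3 (Risk-aversion order).** We write $\rho\succeq\rho'$ if, for every $k$, every $x\in\mathbb R^k$ and every distribution $P$ on $[k]$, there is a distribution $Q$ on $[k]$ such that
$$
\rho'(y;P)-\rho'(x;P)\le\rho(y;Q)-\rho(x;Q)\qquad\text{for all }y\in\mathbb R^k. \tag{2}
$$

In words, the outcomes can be reweighted so that anything which improves on $x$ for $\rho$ also improves on it for $\rho'$. In particular, an action that is $\rho'$-optimal under some distribution is $\rho$-optimal under some distribution. Game theorists have identified this as an effect of greater risk aversion [2, 24]. The order is explicit for the familiar measures (see Appendix A.1 for the proof).

**Proposition 4 (The order on standard measures).**

(a) For regular $\rho$, we have $R\succeq\rho$ if and only if $\rho$ is *concave*, meaning that $\rho(\cdot;P)$ is concave for every finitely supported $P$.

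(b) For every disutility, $\mathsf{oce}\succeq R\succeq\overline{\mathsf{oce}}$. Neither relation can be reversed unless the measure in question equals $R$.

(c) $\mathsf{ent}_\gamma\succeq\mathsf{ent}_{\gamma'}$ if and only if $\gamma\ge\gamma'$.

(d) $\mathsf{CVaR}_\alpha\succeq\mathsf{CVaR}_{\alpha'}$ if and only if $\alpha\le\alpha'$.

## 3 Guarantees for arbitrary hypothesis spaces

### 3.1 Learnability via the risk-aversion order

Definition 3 involves neither samples nor hypothesis spaces. Nevertheless, it is exactly the order of statistical difficulty (see Appendix A.2 for the proof).

**Theorem 5 (Transfer of learnability).** For regular risk measures $\rho,\rho'$, the following are equivalent.

(i) Every $\rho$-learnable hypothesis space is $\rho'$-learnable.

(ii) $\rho\succeq\rho'$.

If (ii) holds, $\varepsilon\in(0,1)$ and $m=m_\rho(\mathcal F,\varepsilon)$, then
$$
m_{\rho'}(\mathcal F,2\varepsilon)\le C\,\frac{m+1}{\varepsilon^2}\log\frac{m+2}{\varepsilon}, \tag{3}
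$$
where $C$ depends only on $\rho'$ and $M$. If (ii) fails, some countable space has $m_\rho(\mathcal F,\varepsilon)=O(\varepsilon^{-2})$ and is not $\rho'$-learnable.

Combining the theorem with Proposition 4 gives the following.

**Corollary 6 (Hierarchy).** Expected-loss learnability implies learnability under a regular measure if and only if that measure is concave. For every disutility,
$$
\mathsf{oce}\text{-learnable}\ \Longrightarrow\ R\text{-learnable}\ \Longrightarrow\ \overline{\mathsf{oce}}\text{-learnable},
$$
and each converse fails unless the two measures coincide. Every space has a critical value $\gamma_c\in[-\infty,\infty]$ such that it is $\mathsf{ent}_\gamma$-learnable for all $\gamma<\gamma_c$ and for no $\gamma>\gamma_c$.

The next example shows the mechanism. Risk aversion makes "safe" hypotheses competitive, and these may be impossible to identify.

**Example.** Let $\mathcal Z=\{1,2\}\times\mathbb N\times\mathbb N$, with points $(i,j,c)$. Let $\mathcal F$ consist of
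$$
f_1=\mathbf 1\{i=1\},\qquad f_2=\mathbf 1\{i=2\},\qquad g_b=\tfrac12+\tfrac12\mathbf 1\{b(j)\ne c\}\quad(b:\mathbb N\to\mathbb N).
$$
One of $f_1,f_2$ always has expected loss at most $1/2$, so a risk-neutral learner can ignore every $g_b$. By Hoeffding's inequality, the empirically better of $f_1,f_2$ has expected excess loss at most $\max_{t\ge0}te^{-mt^2/2}=(em)^{-1/2}$. Hence $m_R(\mathcal F,\varepsilon)\le\lceil\varepsilon^{-2}/e\rceil\le\varepsilon^{-2}$ for $\varepsilon<1$.

Now suppose that $\phi(t)>t$ for all $t\ne0$. If $i$ is uniform and $c=b(j)$, then $\mathsf{oce}(f_1)=\mathsf{oce}(f_2)>\frac12=\mathsf{oce}(g_b)$. The learner must now predict an arbitrary function $b$ at unseen points. The argument at the end of Appendix A.2 shows that no sample size suffices. In particular, this space has $\gamma_c=0$.

### 3.2 Sharp sample complexity via the entropy of near-minimizers

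We now ask how much of the overhead in (3) is needed for inverted OCEs. For $D\ge1$ and $p\ge2$, let $\mathfrak F(D,p)$ be the collection of all spaces of $[0,1]$-valued losses with
$$
m_R(\mathcal F,\varepsilon)\le D\varepsilon^{-p}\qquad\text{for all }\varepsilon\in(0,1).
$$
The case $p=2$ is the usual rate $\sqrt{D/n}$. From now on, $c$ and $C$ denote positive constants that depend only on $\phi$ and $p$ and may change between occurrences.

Let $a=\phi'_-(-1)$ and $L=\phi'_+(1)$ be the extreme slopes of $\phi$ on $[-1,1]$. We call $\phi$

- *soft* if $a>0$, so that no sample is ever ignored entirely;
- *smooth* if it is soft and has a continuous, positive second derivative on a neighborhood of $[-1,1]$;
- *kinked* if it is soft and $1$ lies in the interior of $\partial\phi(0)$.

The entropic disutility is smooth, and so is mean-variance with coefficient below $1/2$. The softly trimmed loss is kinked. The CVaR disutility is not soft.

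Fix $\mathcal F\in\mathfrak F(D,p)$ and any $P$. Define the excess risk and the set of near-minimizers by
$$
\mathcal E(f)=\overline{\mathsf{oce}}(f;P)-\inf_{h\in\mathcal F}\overline{\mathsf{oce}}(h;P),\qquad
\mathcal F(r)=\{f\in\mathcal F:\mathcal E(f)\le r^2\}.
$$
The Example shows that $\mathcal F$ need not admit any distribution-free entropy bound. Its near-minimizers do (see Appendix A.4 for the proof).

**Lemma 7 (Entropy of near-minimizers).** Let $r\in\{1,\frac12,\frac14,\dots\}$. The set $\mathcal F(r)$ is covered by at most

(a) $\exp(CDr^{2-2p})$ balls of radius $Cr$, if $\phi$ is smooth;

(b) $\exp(CDr^{-2p}\log^2(2/r))$ balls of radius $Cr\sqrt{\log(2/r)}$, if $\phi$ is soft.

The balls are taken in $L_2(P)$ and have centers in $\mathcal F$.

The lemma does not control empirical minimization over all of $\mathcal F$, since poor hypotheses may still overfit. We therefore first reduce $\mathcal F$ to a finite list, by running the risk-neutral learner on subsamples (see Appendix A.5 for the proof).

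**Lemma 8 (Candidate lists).** Let $\varepsilon\in(0,\frac12]$. Without knowing $P$, one can construct a finite $\mathcal H\subseteq\mathcal F$ with $\mathbb E\min_{h\in\mathcal H}\mathcal E(h)\le C\varepsilon$,

(a) from $CD\varepsilon^{-p}\log(1/\varepsilon)$ samples and with $\log|\mathcal H|\le CD\varepsilon^{1-p}$, if $\phi$ is smooth;

(b) from $CD\varepsilon^{-p}$ samples and with $\log|\mathcal H|\le CD\varepsilon^{-p}$, for any $\phi$.

Our learner minimizes the empirical inverted OCE over this list, using fresh samples. It is optimal up to logarithms (see Appendices A.6 and A.7 for the proof).

**Theorem 9 (The price of risk-seeking).** Let
$$
\mathsf M(\varepsilon)=\sup_{\mathcal F\in\mathfrak F(D,p)}m_{\overline{\mathsf{oce}}}(\mathcal F,\varepsilon).
$$
There is $\varepsilon_0(\phi,p)>0$ such that the following hold for all $D\ge1$ and $0<\varepsilon\le\varepsilon_0$.

(a) If $\phi$ is smooth, then
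$$cD\varepsilon^{-p}\le\mathsf M(\varepsilon)\le CD\varepsilon^{-p}\log^2(1/\varepsilon).$$

(b) If $\phi$ is kinked, then
$$cD\varepsilon^{-p-1}\le\mathsf M(\varepsilon)\le CD\varepsilon^{-p-1}\log^5(1/\varepsilon).$$
The upper bound holds for every soft $\phi$.

(c) If $\phi(t)=[t]_+/\alpha$ with $0<\alpha<1$, then
$$cD\varepsilon^{-p-2}\le\mathsf M(\varepsilon)\le CD\varepsilon^{-p-2}.$$
The upper bound holds for every disutility.

The first row of Table 1 comes from the Example, which belongs to every $\mathfrak F(D,p)$. Part (c) shows that the factor $\varepsilon^{-2}$ in (3) cannot be improved in general. For $p=2$, a risk-neutral rate of $n^{-1/2}$ becomes $n^{-1/2}$, $n^{-1/3}$ or $n^{-1/4}$, up to logarithms. Keeping any fixed positive weight on the hard samples thus improves the exponent, a distinction that bounds depending only on the Lipschitz constant of $\phi$ cannot detect.

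The hard instances are convex, which yields the following (see Appendix A.7).

**Corollary 10 (Convex Lipschitz losses).** Consider $[0,1]$-valued losses that are convex and $1$-Lipschitz in a parameter. Let the parameter range over a closed convex subset of the Euclidean unit ball containing the origin. The worst-case sample complexity over all such problems, in all dimensions, is $\tilde\Theta(\varepsilon^{-2})$ for smooth inverted OCEs, $\tilde\Theta(\varepsilon^{-3})$ for kinked ones, and $\Theta(\varepsilon^{-4})$ for the trimmed loss.

For these problems CVaR needs only $O(\varepsilon^{-2})$ samples [23], because it preserves convexity. Averaging the smallest losses is then much harder than averaging the largest ones, even with unlimited computation.

## 4 Summary and future directions

We have (a) characterized when learnability transfers between risk measures, (b) shown that near-minimizers of soft inverted OCEs have small entropy under risk-neutral learnability at a polynomial rate, and (c) determined the price of the standard risk-seeking objectives.

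Several questions remain open. Parts (a) and (b) of Theorem 9 leave logarithmic gaps, and we have not determined the exact price of every disutility. Our learners take exponential time. Finally, Lemma 7 uses the requirement that learners output members of $\mathcal F$, and the price may differ for improper learners.

## A Omitted proofs

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16]: for a fixed $f$,
$$\Pr[d_{\rm K}(f_{\sharp P_n},f_{\sharp P})>t]\le2e^{-2nt^2}.$$

### A.1 Proof of Proposition 4

*(a)* If $R\succeq\rho$, then (2) gives $\rho(\cdot;P)$ a supergradient at every point, so it is concave. Conversely, a finite concave function has a supergradient $Q\in\mathbb R^k$ at $x$. Testing $y=x+e_i$ gives $Q_i\ge0$ by monotonicity. Testing $y=x\pm1$ gives $\sum_iQ_i=1$ by shift-additivity.

*(b)* The relation $R\succeq\overline{\mathsf{oce}}$ follows from (a). To prove $\mathsf{oce}\succeq R$, first suppose that $\phi'$ is continuous and positive. The continuous function $\lambda\mapsto\sum_iP_i/\phi'(x_i-\lambda)$ is at most $1$ at $\min_ix_i$ and at least $1$ at $\max_ix_i$. Choose $\lambda$ where it equals $1$, and set $Q_i=P_i/\phi'(x_i-\lambda)$. For all $y$ and $\lambda'$, convexity gives
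$$
\lambda'+Q\phi(y-\lambda')\ge\lambda'+Q\phi(x-\lambda)+P(y-\lambda'-x+\lambda)\ge\mathsf{oce}(x;Q)+P(y-x).
$$
Minimizing over $\lambda'$ proves (2).

For general $\phi$, choose positive, continuous, nondecreasing functions $\psi_j$ with $\psi_j(0)=1$ that converge to $\phi'$ almost everywhere and locally boundedly. The disutilities $\phi_j(t)=\int_0^t\psi_j$ converge to $\phi$ locally uniformly. For each $y$, their OCEs therefore converge uniformly in $Q$. Any limit point of the distributions constructed for the $\phi_j$ satisfies (2) for $\phi$.

If $R\succeq\mathsf{oce}$, then $\mathsf{oce}(\cdot;P)$ is convex, concave and zero at the origin, hence linear. As it dominates the linear function $R(\cdot;P)$, the two are equal. If $\overline{\mathsf{oce}}\succeq R$, then (2) at $x=0$ gives $Py\le\overline{\mathsf{oce}}(y;Q)\le Qy$ for all $y$. Hence $Q=P$ and equality holds throughout. Equality on finitely supported laws extends to all bounded laws, since monotone shift-additive measures are $1$-Lipschitz in the supremum norm.

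*(c)* For $\gamma\ge\gamma'$, take $Q_i\propto P_ie^{(\gamma'-\gamma)x_i}$ and $\Pi_i\propto P_ie^{\gamma'x_i}$. Then (2) reads $\mathsf{ent}_{\gamma'}(y-x;\Pi)\le\mathsf{ent}_\gamma(y-x;\Pi)$, which is Jensen's inequality. Conversely, take $x=0$ and $P$ uniform on two points. Comparing gradients at $y=0$ forces $Q=P$. For nonconstant $y$, the value $\mathsf{ent}_\gamma(y;P)$ is strictly increasing in $\gamma$, so $\gamma\ge\gamma'$.

*(d)* For $\alpha\le\alpha'$, let $Q$ be $(\alpha/\alpha')P$ plus a mass $1-\alpha/\alpha'$ at a smallest coordinate of $x$. Then
$$\lambda+Q[y-\lambda]_+/\alpha\ \ge\ \lambda+P[y-\lambda]_+/\alpha'$$
for all $y,\lambda$, with equality when $y=x$ and $\lambda\ge\min_ix_i$. This gives (2). Conversely, take $x=0$ and $P$ uniform on $k\ge1/\alpha'$ points. Testing $y=e_i$ gives $1/(k\alpha')\le Q_i/\alpha$. Summing over $i$ yields $\alpha\le\alpha'$. ∎

### A.2 Proof of Theorem 5

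**(ii) implies (i).** Let $A$ attain $m=m_\rho(\mathcal F,\varepsilon)$. Draw $n\ge2m+2$ samples and one random seed for $A$. For each $I\in[n]^m$, let $h_I=A(Z_{I_1},\dots,Z_{I_m})$. Output a minimizer $\hat h$ of $\rho'(h_I;P_n)$.

Fix $f\in\mathcal F$ and the sample. Apply Definition 3 to $x=(f(Z_i))_{i\le n}$ and the uniform distribution on $[n]$. Regard the resulting $Q$ also as a distribution on the sample points. It does not depend on the seed. By (2),
$$
\rho'(\hat h;P_n)-\rho'(f;P_n)\le\mathbb E_{I\sim Q^m}\big[\rho(h_I;Q)-\rho(f;Q)\big].
$$
Averaged over the seed, the right side is at most $\varepsilon$, by the guarantee of $A$ under $Q$.

For fixed $I$, the samples with indices outside $I$ are independent of $h_I$, and there are at least $n/2$ of them. The other samples change the empirical distribution function by at most $m/n$. The DKW inequality, a union bound over the $n^m$ tuples, and regularity give
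$$
\mathbb E\max_I|\rho'(h_I;P_n)-\rho'(h_I;P)|\le C\sqrt{(m+1)\log n/n}.
$$
The same bound holds for $f$. Thus $\mathbb E\rho'(\hat h;P)\le\rho'(f;P)+\varepsilon+C\sqrt{(m+1)\log n/n}$, which implies (3).

**(i) implies (ii).** Suppose that (2) cannot be satisfied for some $(k,x,P)$. For each $Q$, pick a $y$ that violates it. After adding a constant to $y$, we have
$$
\rho(y;Q)<\rho(x;Q)\qquad\text{and}\qquad\rho'(y;P)>\rho'(x;P).
$$
The first inequality is an open condition on $Q$. By compactness of the simplex, there are a finite $Y\subset\mathbb R^k$ and $\eta\in(0,1]$ such that
$$
\min_{y\in Y}\rho(y;Q)<\rho(x;Q)\ \text{ for all }Q,\qquad
\min_{y\in Y}\rho'(y;P)\ge\rho'(x;P)+\eta. \tag{4}
$$
After a common shift, $x$ and all $y\in Y$ are nonnegative. On $\mathcal Z=[k]\times\mathbb N\times\mathbb N$, let $\mathcal F$ consist of
$$
f_y(i,j,c)=y_i\quad(y\in Y),\qquad g_b(i,j,c)=x_i+\mathbf 1\{b(j)\ne c\},
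$$
where $b$ ranges over the maps $\mathbb N\to\mathbb N$ that are eventually equal to $1$.

By monotonicity and (4), some $f_y$ minimizes $\rho$ over $\mathcal F$ under every distribution. Empirical minimization over the finite set $\{f_y\}$ therefore gives $m_\rho(\mathcal F,\varepsilon)=O(\varepsilon^{-2})$.

Now consider any learner with $n$ samples. Draw $b(1),\dots,b(N)$ independently and uniformly from $[N]$, and set $b(j)=1$ for $j>N$. Let $P_b$ draw $i\sim P$ and $j$ uniform on $[N]$, independently, and set $c=b(j)$. Then $\rho'(g_b;P_b)=\rho'(x;P)$.

An output $f_y$ has excess risk at least $\eta$; put $\pi=0$ in this case. For an output $g_{b'}$, put $\pi=P_b[b'(j)=c]$. Its loss distribution is within $\pi$ of that of $x+1$ in $d_{\rm K}$, so its excess risk is at least $1-L_M\pi$. A fresh $j$ was observed in the sample with probability at most $n/N$, and otherwise $b(j)$ is still uniform. Hence $\mathbb E\pi\le(n+1)/N$.

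The expected excess risk, averaged over $b$, is thus at least $\eta-L_M(n+1)/N$. Since $N$ is arbitrary, $m_{\rho'}(\mathcal F,\varepsilon)=\infty$ for all $\varepsilon<\eta$. ∎

### A.3 Technical lemmas

In the remaining proofs, $\rho(f)=\overline{\mathsf{oce}}(f;P)$. Let $\lambda_f\in[0,1]$ attain the supremum in (1), and put $u_f=\lambda_f-f$.

**Lemma 11 (Linearization).** For each $f\in\mathcal F$ there is $w_f:\mathcal Z\to[a,L]$ such that, for all $h\in\mathcal F$,
$$
\mathcal E(h)\le\mathcal E(f)+P[w_f(h-f)]. \tag{5}
$$
If $\phi$ is smooth, then $w_f=\phi'(u_f)$ and
$$
\|h-f\|^2\le C\Delta,\qquad\text{where }\Delta=\mathcal E(f)+\big[P[w_f(h-f)]\big]_+ . \tag{6}
$$

*Proof.* Optimality of $\lambda_f$ gives $P\phi'_-(u_f)\le1\le P\phi'_+(u_f)$. Some convex combination $w_f$ of these one-sided derivatives therefore has $Pw_f=1$. Substituting $\phi(u_h)\ge\phi(u_f)+w_f(u_h-u_f)$ into $\rho(h)=\lambda_h-P\phi(u_h)$ gives (5).

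In the smooth case, $\phi''\ge\mu>0$ on $[-1,1]$, and the same substitution gives $\mathcal E(h)+\frac\mu2\|u_h-u_f\|^2\le\Delta$. Excess risks lie in $[0,1]$, so $\|u_h-u_f\|\le C\sqrt\Delta$ and $|\rho(h)-\rho(f)|\le\min\{1,\Delta\}\le\sqrt\Delta$. Hence
$$
|\lambda_h-\lambda_f|\le|\rho(h)-\rho(f)|+L\|u_h-u_f\|\le C\sqrt\Delta .
$$
Since $h-f=(\lambda_h-\lambda_f)-(u_h-u_f)$, we obtain (6). ∎

As $\mathcal F\in\mathfrak F(D,p)$, there is a risk-neutral learner $A$, defined on samples of every length $t\ge0$, whose expected excess loss is at most
$$
\min\{1,(D/t)^{1/p}\}\le e_t:=\big(2D/(t+1)\big)^{1/p}.
$$
For $\omega:\mathcal Z\to[0,1]$, the *$\omega$-thinning* of a sample keeps each $Z_i$ independently with probability $\omega(Z_i)$. Define
$$\mathrm{Reg}_\omega(h)=P[\omega h]-\inf_{f\in\mathcal F}P[\omega f]\ge0 .$$

**Lemma 12 (Thinning).** If $T$ is the $\omega$-thinning of $N$ samples from $P$, then $\mathbb E\,\mathrm{Reg}_\omega(A(T))\le e_N$.

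*Proof.* We may assume $q=P\omega>0$. Given its length, $T$ is an independent sample from $\omega P/q$. The length is $\mathrm{Bin}(N,q)$, so $\mathbb E[1/(|T|+1)]\le1/(q(N+1))$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Reg}_\omega(A(T))\le q\,\mathbb Ee_{|T|}\le q^{1-1/p}e_N\le e_N. \qquad∎$$

For smooth $\phi$, define a *self-paced run* on $Z^N$ as follows. Draw $\lambda$ uniformly from $[0,1]$ and set $h_0=A(\varnothing)$. For $t=1,\dots,N$, keep $Z_t$ with probability $\phi'(\lambda-h_{t-1}(Z_t))/(2L)$. Then let $h_t$ be the output of $A$, with a fresh seed, on the samples kept so far. Let $\mathbb P$ be the joint law of the data and all these random choices.

**Lemma 13 (Self-paced runs).** Let $\phi$ be smooth, $\delta\in(0,1]$ and $N=\lceil D\delta^{-p}\rceil$. For each $f\in\mathcal F$ with $\mathcal E(f)\le\delta$, there is a law $\mathbb Q_f$ with the same data marginal as $\mathbb P$ such that
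$$
\mathrm{KL}(\mathbb Q_f\|\mathbb P)\le CD\delta^{1-p},\qquad
\mathbb E_{\mathbb Q_f}\big[\mathcal E(h_N)+\|h_N-f\|^2\big]\le C\delta .
$$

*Proof.* Define $\mathbb Q_f$ by making two changes to the run. Draw $\lambda$ uniformly from a subinterval of $[0,1]$ of length $\sqrt\delta$ containing $\lambda_f$, and keep $Z_t$ with probability $w_f(Z_t)/(2L)$. The kept samples now form a thinning, so Lemmas 11 and 12 give
$$
\mathbb E_{\mathbb Q_f}\big[\mathcal E(h_t)+\|h_t-f\|^2\big]\le C(\delta+e_t)\qquad(0\le t\le N). \tag{7}
$$
As $e_N\le2\delta$, this proves the second claim.

Under both laws the keeping probabilities lie in $[a/(2L),1/2]$. The binary divergence satisfies $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$, and $\phi'$ is Lipschitz on $[-1,1]$. The $t$-th decision therefore contributes at most $C(\delta+(h_{t-1}(Z_t)-f(Z_t))^2)$ to the divergence. Since $Z_t$ is independent of $h_{t-1}$, the chain rule and (7) give
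$$
\mathrm{KL}(\mathbb Q_f\|\mathbb P)\le\tfrac12\log\tfrac1\delta+C\sum_{t=0}^{N-1}(\delta+e_t).
$$
Finally, $\sum_{t<N}e_t\le2N(2D/N)^{1/p}\le4N\delta$ and $\log(1/\delta)\le\delta^{1-p}$. ∎

We also use the following consequence of the inequality $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$:
$$
\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}. \tag{8}
$$

### A.4 Proof of Lemma 7

It suffices to find one random function $G$ such that, for suitable $s$ and $\Gamma$,
$$
\Pr[\|G-f\|\le s]\ge e^{-\Gamma}\qquad\text{for every }f\in\mathcal F(r). \tag{9}
$$
Indeed, these events are disjoint for functions more than $2s$ apart. A maximal set with pairwise distances above $2s$ thus has at most $e^\Gamma$ elements, and it covers $\mathcal F(r)$ at radius $2s$.

*(a)* Let $G$ be the final hypothesis of a self-paced run with $\delta=r^2$. Lemma 13, Markov's inequality and (8) give (9) with $s=Cr$ and $\Gamma=CDr^{2-2p}$.

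*(b)* Fix $f\in\mathcal F(r)$.

**Step 1: approximation in $L_1$ by a mixture.** Let $\eta\in[r^2,1]$ and $N=\lceil D\eta^{-p}\rceil$. Let $\Pi_\eta$ be the law of $A(T)$ when $T$ is the $\frac12$-thinning of $N$ samples. This law does not depend on $f$. Consider the convex set
$$
\mathcal C=\Big\{\textstyle\int h\,\nu(\mathrm dh):\ \nu\text{ a probability law on }\mathcal F,\ \nu\le2^N\Pi_\eta\Big\}\subset L_1(P).
$$
Under $\frac12$-thinning, each pattern of kept indices has probability $2^{-N}$. The output law of any $\omega$-thinning is therefore at most $2^N\Pi_\eta$. By Lemma 12, $\inf_{g\in\mathcal C}P[\omega(g-f)]\le e_N$ for every $\omega$.

The set $\{0\le\omega\le1\}$ is convex and weak-$*$ compact in $L_\infty(P)$. The payoff is affine and continuous in each argument. Sion's minimax theorem [22] thus allows us to exchange the infimum and supremum:
$$
\inf_{g\in\mathcal C}P[g-f]_+=\inf_{g\in\mathcal C}\sup_{\omega}P[\omega(g-f)]\le e_N<2\eta .
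$$
Choose $g\in\mathcal C$ with $P[g-f]_+\le2\eta$. By (5), every $h\in\mathcal F$ has $P[w_f(h-f)]\ge-r^2\ge-\eta$, and hence so does $g$. It follows that $aP[g-f]_-\le LP[g-f]_++\eta$. Since $a>0$,
$$
\|g-f\|_1\le C\eta. \tag{10}
$$

**Step 2: sparsification at every scale.** Write $r=2^{-J}$ and $s_j=2^{-j}$. For $1\le j\le J$, apply Step 1 with $\eta_j=r^2/s_j$, obtaining $N_j$, $\nu_j$ and $g_j$. Let $\hat g_j$ be the average of
$$k_j=\lceil2s_j^{-2}\log(2/r^2)\rceil$$
draws from $\nu_j$, with all draws independent. For an independent $Z\sim P$, Hoeffding's inequality gives $\Pr[|\hat g_j(Z)-g_j(Z)|>s_j/2]\le r^2$. Together with (10) and Markov's inequality, this yields
$$
\Pr\big[|\hat g_j(Z)-f(Z)|>s_j\big]\le Cr^2/s_j^2. \tag{11}
$$

**Step 3: combining the scales.** Set $G_0=0$. Let $G_j(z)$ be the projection of $\hat g_j(z)$ onto the interval $[G_{j-1}(z)-s_{j-1},\,G_{j-1}(z)+s_{j-1}]$.

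Fix $z$ and omit it from the notation. We have $|G_0-f|\le s_0$. If $|G_{j-1}-f|\le s_{j-1}$, then $f$ lies in the interval, so $|G_j-f|\le|\hat g_j-f|$. Consequently, if $|\hat g_j-f|\le s_j$ for all $j$, then $|G_J-f|\le r$. Otherwise, let $j$ be the first index at which this fails. Then $|G_{j-1}-f|\le s_{j-1}$, and the remaining moves total at most $2s_{j-1}$, so $|G_J-f|\le6s_j$. By (11),
$$
\mathbb E\|G_J-f\|^2\le r^2+\sum_{j=1}^J36s_j^2\cdot Cr^2/s_j^2\le Cr^2\log(2/r).
$$
With probability at least $1/2$, we thus have $\|G_J-f\|\le Cr\sqrt{\log(2/r)}$.

**Step 4: removing the dependence on $f$.** Construct $G$ in the same way as $G_J$, but with draws from $\Pi_{\eta_j}$ in place of $\nu_j$. The law of $G$ does not depend on $f$. As $\nu_j\le2^{N_j}\Pi_{\eta_j}$, the last event has probability at least $2^{-1-\sum_jk_jN_j}$ for $G$. Since $p\ge2$,
$$
\sum_{j=1}^Jk_jN_j\le CDr^{-2p}\log(2/r)\sum_{j=1}^Js_j^{p-2}\le CDr^{-2p}\log^2(2/r).
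$$
This proves (9) with the required parameters. ∎

### A.5 Proof of Lemma 8

*(a)* Apply Lemma 13 with $\delta=\varepsilon$ and any $f$ with $\mathcal E(f)\le\varepsilon$. Denote its two bounds by $\Gamma=CD\varepsilon^{1-p}$ and $C_1\varepsilon$. The two laws have the same data marginal. By the chain rule and Markov's inequality, with probability at least $1/2$ over the data, both of the following hold:

- the divergence between the conditional laws given the data is at most $4\Gamma$;
- the conditional $\mathbb Q_f$-mean of $\mathcal E(h_N)$ is at most $4C_1\varepsilon$.

For such data, Markov's inequality and (8) show that a self-paced run achieves $\mathcal E(h_N)\le8C_1\varepsilon$ with probability at least $e^{-8\Gamma}/4$. Perform $\lceil4e^{8\Gamma}\rceil$ independent runs on the same data. At least one succeeds with overall probability at least $\frac12(1-e^{-1})\ge\frac14$.

Repeat this on $\lceil4\log(1/\varepsilon)\rceil$ fresh blocks of data, and let $\mathcal H$ contain all outputs. Every block fails with probability at most $(3/4)^{4\log(1/\varepsilon)}\le\varepsilon$. Hence $\mathbb E\min_{\mathcal H}\mathcal E\le(8C_1+1)\varepsilon$, and the sample and list sizes are as claimed.

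*(b)* Draw $N=\lceil D\varepsilon^{-p}\rceil$ samples, and let $\mathcal H$ contain the outputs of $A$ on all $2^N$ subsequences. For any $f$, the $w_f/(2L)$-thinning is one of these subsequences. By (5) and Lemma 12, $\mathbb E\min_{\mathcal H}\mathcal E\le\mathcal E(f)+2Le_N$. Taking the infimum over $f$ gives the bound $4L\varepsilon$. ∎

### A.6 Proof of Theorem 9: upper bounds

We first analyze the selection step.

**Lemma 14 (Localized selection).** Let $\varepsilon\in(0,\frac12]$ and $K,\Lambda\ge1$. Suppose that, for every $r=2^{-j}\in[\sqrt\varepsilon/2,1]$, the set $\mathcal F(r)$ is covered by $\exp(\Lambda/r^2)$ balls of radius $Kr$ with centers in $\mathcal F$. Let $\mathcal H\subseteq\mathcal F$ be fixed, with $\log|\mathcal H|\le\Lambda/\varepsilon$. If $n\ge K^2\Lambda\varepsilon^{-2}\log^2(1/\varepsilon)$, then a minimizer $\hat h$ of $\overline{\mathsf{oce}}(\cdot;P_n)$ over $\mathcal H$ satisfies
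$$
\mathbb E\,\mathcal E(\hat h)\le2\min_{h\in\mathcal H}\mathcal E(h)+C\varepsilon .
$$

*Proof.* Put $g_h=\phi(\lambda_h-h)$, so that $|g_h|\le L$. Choosing $\lambda=\lambda_h$ in (1) gives $\overline{\mathsf{oce}}(h;P_n)\ge\rho(h)-(P_n-P)g_h$. Let $h_0$ minimize $\mathcal E$ on $\mathcal H$. Comparing $\hat h$ with $h_0$, and applying the DKW inequality to $h_0$, we get
$$
\tfrac12\mathbb E\,\mathcal E(\hat h)\le\mathcal E(h_0)+\frac C{\sqrt n}+\mathbb E\max_{h\in\mathcal H}\big\{(P_n-P)g_h-\tfrac12\mathcal E(h)\big\}. \tag{12}
$$

Let $\Xi$ be a finite family of functions bounded in absolute value by $2L$, and let $0<t\le1/(4L)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\,e^{tn(P_n-P)\xi}\le e^{nt^2\|\xi\|^2}$. Therefore
$$
\mathbb E\max_{\xi\in\Xi}\big\{(P_n-P)\xi-t\|\xi\|^2\big\}\le\frac{\log|\Xi|}{tn}. \tag{13}
$$

Let $r_j=2^{-j}$, and let $J$ be the least integer with $r_J^2\le\varepsilon$. For $j\le J$, combine the assumed cover with an $r_j$-grid for $\lambda$. This gives a cover of $\{g_h:h\in\mathcal F(r_j)\}$ of radius $2LKr_j$ and log-size at most $2\Lambda/r_j^2$, whose elements are bounded by $L$. Let $\pi_jh$ be the element nearest to $g_h$, and put $\pi_{-1}h=0$. Let $j(h)$ be the largest $j\le J$ with $h\in\mathcal F(r_j)$. Then
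$$
g_h=\sum_{j=0}^{j(h)}(\pi_jh-\pi_{j-1}h)+\xi_h,\qquad\|\xi_h\|^2\le CK^2r_{j(h)}^2\le CK^2(\mathcal E(h)+\varepsilon).
$$

The increments at level $j$, together with the zero function, have norm at most $CKr_j$ and number at most $\exp(C\Lambda/r_j^2)$. Optimizing $t$ in (13) bounds their expected maximal deviation by $C(K\sqrt{\Lambda/n}+\Lambda/(r_j^2n))$.

For the remainders, use (13) with $t=c/K^2$, small enough that $t\|\xi_h\|^2\le(\mathcal E(h)+\varepsilon)/2$. Summing these bounds, the last term of (12) is at most
$$
C\Big((J+1)K\sqrt{\Lambda/n}+\frac{K^2\Lambda}{\varepsilon n}\Big)+\frac\varepsilon2\le C\varepsilon. \qquad∎
$$

We now build the list of Lemma 8, condition on it, and select from it using $n$ fresh samples. Write $\ell=\log(1/\varepsilon)$.

- *Smooth $\phi$.* By Lemmas 7(a) and 8(a), Lemma 14 applies with $K=C$ and $\Lambda=CD\varepsilon^{2-p}$. It requires $n=CD\varepsilon^{-p}\ell^2$.
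- *Soft $\phi$.* By Lemmas 7(b) and 8(b), Lemma 14 applies with $K=C\sqrt\ell$ and $\Lambda=CD\varepsilon^{1-p}\ell^2$. It requires $n=CD\varepsilon^{-p-1}\ell^5$.
- *Arbitrary $\phi$.* Use Lemma 8(b). By the DKW inequality and a union bound, selection adds at most $C\sqrt{\log(2|\mathcal H|)/n}$ to the expected excess risk. Thus $n=CD\varepsilon^{-p-2}$ suffices.

In each case the expected excess risk is at most $C\varepsilon$, and the list uses $O(n)$ samples. Rescaling $\varepsilon$ proves the upper bounds. ∎

### A.7 Proof of Theorem 9: lower bounds, and of Corollary 10

**The hypothesis space.** Let $\theta\in(0,\frac12]$ be a constant depending on $\phi$, chosen below. Let $\kappa\le\frac14$ be sufficiently small, and put $k=\lfloor D\kappa^{-p}/4\rfloor$. Greedy selection and Hoeffding's inequality give a set $V\subseteq\{\pm1\}^k$ with
$$\log|V|\ge\theta^2k/2,\qquad\langle v,v'\rangle\le\theta k\ \text{ for distinct }v,v'\in V.$$
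An instance is a triple $(i,\sigma,B)$ with $i\in[k]$, $\sigma\in\{\pm1\}$ and $B\subseteq V$. For $x\in W=\mathrm{conv}(V\cup\{0\})$, define
$$
f_x(i,\sigma,B)=\frac14-\kappa\sigma x_i+\frac14\max_{v\in B}\Big[\frac{\langle v,x\rangle}k-\theta\Big]_+\in[0,1],
$$
where an empty maximum is zero.

This space belongs to $\mathfrak F(D,p)$. For accuracy $\delta\ge\kappa$, the hypothesis $f_0$ suffices without samples. For $\delta<\kappa$, note that $f_x$ is convex and $(\kappa+\frac1{4\sqrt k})$-Lipschitz in $x$, and that $W$ lies in the ball of radius $\sqrt k$. The expected excess loss of averaged projected stochastic subgradient descent is at most the product of these two numbers divided by $\sqrt m$ [20, Chapter 14]. Hence
$$
m_R(\mathcal F,\delta)\le\frac{(\kappa\sqrt k+1/4)^2}{\delta^2}+1\le\frac{D\kappa^{2-p}}{2\delta^2}+\frac1{4\delta^2}\le D\delta^{-p}.
$$

**Reduction to testing.** In each case we construct distributions $P_{v^*}$ for $v^*\in V$, a reference distribution $P_\circ$, and a constant $c_0>0$ with the following property:
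$$
\text{under }P_{v^*},\quad\mathcal E(f_x)<c_0\kappa\ \Longrightarrow\ v^*\text{ is the unique maximizer of }\langle v,x\rangle\text{ over }V. \tag{14}
$$
Set $\kappa=2\varepsilon/c_0$. By Markov's inequality, a learner with expected excess risk at most $\varepsilon$ identifies $v^*$ with probability at least $1/2$. If it uses $n$ samples, Fano's inequality gives
$$
n\max_{v^*}\mathrm{KL}(P_{v^*}\|P_\circ)\ge\tfrac12\log|V|-\log2\ge cD\kappa^{-p}.
$$
The last step holds for $\kappa$ below a threshold independent of $D$. It remains to achieve (14) with divergences $O(1)$, $O(\kappa)$ and $O(\kappa^2)$, respectively.

We use three facts about $[0,1]$-valued losses:
$$
\rho(f)\ge aPf,\qquad|\rho(f)-\rho(g)|\le L\|f-g\|_1,\qquad\rho(f)\le P[wf]. \tag{15}
$$
The first follows by taking $\lambda=0$ in (1), and the second by restricting $\lambda$ to $[0,1]$. The third holds whenever $w$ takes values in $\partial\phi(0)$ and $Pw=1$, because then $\phi(t)\ge wt$.

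**Case (a).** Take $\theta=\frac12$. Under $P_{v^*}$, let $i$ be uniform, $\sigma=v^*_i$ and $B=\varnothing$. Under $P_\circ$, let $\sigma$ instead be an independent uniform sign. The divergence is $\log2$.

Here $f_{v^*}=\frac14-\kappa$ and $f_x-f_{v^*}=\kappa(1-v_i^*x_i)\ge0$. By (15), $\mathcal E(f_x)\ge a\kappa(1-\langle v^*,x\rangle/k)$. Thus $\mathcal E(f_x)<a\kappa/4$ forces $\langle v^*,x\rangle>3k/4$. For $v\ne v^*$, we have $\langle v+v^*,x\rangle\le k+\langle v,v^*\rangle\le3k/2$. This proves (14) with $c_0=a/4$.

**A common argument for (b) and (c).** In both cases, $(i,\sigma)$ is uniform. We choose a constant $\tau\in(0,1)$, set $\theta=\tau^2/(8L^2)$, and arrange that under $P_{v^*}$,
$$
\rho(f_{v^*})\le\tfrac14-\tau\kappa,\qquad\rho\big(\tfrac\theta4\mathbf 1\{v\in B\}\big)\ge\kappa\quad\text{for all }v\ne v^*. \tag{16}
$$
These inequalities imply (14) with $c_0=\tau/2$, by the following two observations.

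- If $\langle v,x\rangle>2\theta k$ for some $v\ne v^*$, then $f_x\ge\frac14-\kappa+\frac\theta4\mathbf 1\{v\in B\}$. Hence $\rho(f_x)\ge\frac14$.
- If $\langle v,x\rangle\le2\theta k$ for all $v\in V$, then $\langle x,x\rangle\le2\theta k$, because $x\in W$. Since $f_x\ge\frac14-\kappa|x_i|$, (15) gives $\rho(f_x)\ge\frac14-L\kappa\sqrt{2\theta}=\frac14-\tau\kappa/2$.

Thus $\mathcal E(f_x)<\tau\kappa/2$ requires $\langle v^*,x\rangle>2\theta k\ge\langle v,x\rangle$ for all $v\neq v^*$. To verify (16), we use that $f_{v^*}=\frac14-\kappa\sigma v_i^*$ whenever $v^*\notin B$.

**Case (b).** Choose $\tau$ with $[1-\tau,1+\tau]\subseteq\partial\phi(0)$. Let $\beta=4\kappa/(a\theta)$, which is at most $1/2$ for small $\kappa$. Under $P_\circ$, each $v\in V$ belongs to $B$ with probability $\beta$, independently of everything else. The distribution $P_{v^*}$ is the same, except that $v^*$ never belongs to $B$. The divergence is $-\log(1-\beta)\le2\beta=O(\kappa)$.

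The weight $w=1+\tau\sigma v^*_i$ in (15) gives the first inequality of (16). The bound $\rho(f)\ge aPf$ gives the second.

**Case (c).** Let $\tau=(1-\alpha)/2$ and $\beta=4\alpha\kappa/\theta$, which is at most $\alpha/4$ for small $\kappa$. Given $(i,\sigma)$, let the memberships in $B$ be independent, with
$$
P_{v^*}[v\notin B\mid i,\sigma]=\alpha(1+\tau\sigma v_i)-\beta\,\mathbf 1\{v\ne v^*\}.
$$
Under $P_\circ$, subtract $\beta$ for every $v$. All these probabilities lie in $[\alpha/4,(1+\alpha)/2]$. The two distributions differ only in the membership of $v^*$, so the divergence is at most $C\beta^2=O(\kappa^2)$.

The weight $w=\mathbf 1\{v^*\notin B\}/\alpha$ takes values in $\partial\phi(0)=[0,1/\alpha]$ and has mean one. By (15),
$$
\rho(f_{v^*})\le\tfrac14-\kappa\,\mathbb E[(1+\tau\sigma v_i^*)\sigma v_i^*]=\tfrac14-\tau\kappa .
$$
For $v\ne v^*$, we have $P_{v^*}[v\notin B]=\alpha-\beta$. Taking $\lambda=\theta/4$ in (1) gives
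$$
\rho\big(\tfrac\theta4\mathbf 1\{v\in B\}\big)\ge\frac\theta4\Big(1-\frac{\alpha-\beta}\alpha\Big)=\kappa .
$$
This verifies (16) and completes the proof of Theorem 9. ∎

**Corollary 10.** By stochastic subgradient descent, every problem in the corollary belongs to $\mathfrak F(2,2)$. This gives the upper bounds. For the lower bounds, take $D=1$ and $p=2$ above, and rescale $x$ by $1/\sqrt k$. The domain then lies in the unit ball, and the Lipschitz constant is at most $\kappa\sqrt k+\frac14\le1$. ∎

## B Related work

**Guarantees for risk-sensitive learning.** Besides [14], uniform convergence has been studied for rank-weighted risks [11], general risk functionals [15], and CVaR [18]. Other results concern PAC-Bayesian bounds [17], gradient methods [23, 7], and distributionally robust classification [1]. These works assume a complexity bound or a particular structure, or analyze a given posterior or algorithm. To our knowledge, neither the characterization in Theorem 5 nor the overheads in Theorem 9 have appeared in the literature.

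**Changing the objective.** For the zero-one loss, CVaR and many robust risks are monotone functions of the expected loss [10, 26]. In regression, learnability is preserved under suitable transformations of the loss [19]. Theorem 5 shows that such equivalences do not extend to the general setting of [21]. Zhai et al. [26] boost a risk-neutral learner to control the empirical CVaR of the *averaged* loss of an ensemble. An averaged loss need not belong to $\mathcal F$, so this is consistent with our Example. Step 1 of Appendix A.4 uses the minimax idea behind boosting.

**Comparative risk aversion.** Weinstein [24] and Battigalli et al. [2] show that greater aversion to risk or ambiguity enlarges the set of actions that are optimal under some belief. Definition 3 is a version of that property for shift-additive risk measures. Our contribution is its equivalence with the transfer of learnability.

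**Proof techniques.** The sufficiency proof of Theorem 5 adapts the approximate compression argument of David, Moran and Yehudayoff [5]. Running a learner on all subsamples and then validating, as in Lemma 8(b) and the upper bound of Theorem 9(c), follows Hopkins et al. [9], whose reduction also costs a factor $\varepsilon^{-2}$. Lemmas 7 and 8(a) are what reduce this cost for soft and smooth disutilities.

The self-paced run is a randomized relative of the method of [13]. Its analysis uses the principle that about $e^{\mathrm{KL}}$ draws from one law suffice to imitate another [4]. Lemma 14 is a localized chaining argument of a standard kind [12]. The maximum over a random subset of a code in Appendix A.7 is due to Feldman [6]. We couple that subset to a linear term, so that the trimmed loss forces the learner to identify a codeword.
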